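\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,tabularx,hyperref,a4wide}

\title{On Reachable Assignments in Random Markets:\\ The Degree Threshold for Efficiency Has Order $\log^2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\newcommand{\ra}{\textsc{Reachable Assignment}}
\newcommand{\ro}{\textsc{Reachable Object}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
In \ra{}, each of $n$ agents holds one object, neighbors in a social network may swap objects if both of them gain, and one asks whether a target assignment can be obtained in this way.
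We determine, up to a constant factor, how many links a network needs before such swaps can yield an efficient outcome in a market with independent, uniformly random strict preferences.
On every network of average degree at most $(\ln n)^2/100$ that is chosen independently of the preferences, with high probability no reachable assignment is Pareto-efficient among all assignments.
On an Erd\H{o}s--R\'enyi network of expected degree at least $C(\ln n)^2$, for an absolute constant~$C$, with high probability even the core (the outcome of Top Trading Cycles) is reachable.
The same two bounds hold for reaching a uniformly random target that every agent ranks first.
\end{abstract}

\section{Introduction}
Exchanging indivisible objects without money is a basic task in multi-agent systems.
In the housing market of Shapley and Scarf~\cite{SS74}, every agent owns one object and ranks all objects strictly.
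The standard solution is the \emph{core}, a unique Pareto-efficient assignment that is computed by the Top Trading Cycles algorithm~\cite{RP77}.
It may require many strangers to trade at the same moment.
Gourv\`es, Lesca, and Wilczynski~\cite{GLW17} proposed a decentralized alternative, in which only two neighbors in a social network trade at a time and both have to gain.
Their problem \ra{} asks whether such \emph{rational swaps} can lead to a given target.
Figure~\ref{fig:example} gives a small example.

\begin{figure}[ht]
\centering
\begin{tabular}{c@{\qquad\qquad}l}
 & 1: $x_2\succ$ \fbox{$x_1$}\\
$1$ --- $2$ --- $3$ & 2: $x_3\succ x_1\succ$ \fbox{$x_2$}\\
 & 3: $x_1\succ$ \fbox{$x_3$}
\end{tabular}
\caption{A market on a path. Initial objects are boxed and worse objects are omitted.
Passing $x_1$ from left to right gives every agent its favorite object.
If agent~2 ranked $x_1$ below $x_2$, then the core would be the same, but no swap would be rational.}
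\label{fig:example}
\end{figure}

Research on this model has concentrated on worst-case complexity.
Gourv\`es et al.~\cite{GLW17} solved \ra{} on trees in polynomial time.
M\"uller and Bentert~\cite{MB20} gave an $O(n^3)$-time algorithm for cycles and proved NP-hardness for cliques.
The related problem \ro{} was studied by Huang and Xiao~\cite{HX19} and by Bentert et al.~\cite{BCFW19}.
Li et al.~\cite{LPS21} and Ito et al.~\cite{Ito22} considered variants of the model, and Brandt and Wilczynski~\cite{BW24} studied the complexity of reaching Pareto-optimal matchings by swaps.
For random preferences, the core itself is well understood~\cite{FP95,Knu96}, and so are the payoffs in efficient assignments~\cite{CT18}.
These results leave open which networks typically allow local trade to achieve what a central planner achieves.

We answer this question, up to a constant factor in the number of links, for $n$ agents with independent and uniformly random preferences.
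The network is always independent of the preferences, and efficiency always refers to all assignments, reachable or not.
\begin{itemize}
\item On an Erd\H{o}s--R\'enyi network of expected degree at least $C\ln^2 n$, the core is reachable with high probability, and $O(\ln n)$ swaps per agent suffice (Theorem~\ref{thm:upper}).
\item On \emph{every} network of average degree at most $(\ln^2 n)/100$, with high probability no Pareto-efficient assignment is reachable (Theorem~\ref{thm:lower}).
\end{itemize}
Hence no network design saves more than a constant factor over a random network.
Connectivity and expansion are not enough: the second statement covers planar graphs, bounded-degree expanders, and hypercubes.
We also bound the welfare that any network of a given average degree can deliver (Proposition~\ref{prop:loss}), and we obtain the same threshold for random instances of \ra{} (Corollary~\ref{cor:planted}).
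Our positive results show that the swaps exist. They do not provide a polynomial-time algorithm for finding them.

The square of the logarithm has a simple heuristic explanation.
Suppose that each agent has $d$ neighbors and swaps $k$ times.
Up to reordering disjoint swaps, there are $O(d)^{nk/2}$ such sequences, and each is rational with probability about $(k!)^{-n}$.
The product is largest for $k$ of order $\sqrt d$, where it is $e^{O(n\sqrt d)}$.
This matches the number $n!$ of assignments when $\sqrt d$ has order $\ln n$.
Section~\ref{sec:lower} turns this count into a proof.

The main work is to show that the count is the only obstruction.
No object can return to an earlier owner, so an object that is pushed aside can never be put back.
We proceed in three steps.
First, we show that $O(\ln n)$ rounds of random rational swaps mix almost all objects in a strong sense.
Second, we sort the mixed objects using trades between arbitrary pairs of agents.
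These pairs are so evenly distributed that, by a theorem of Frankston, Kahn, Narayanan, and Park~\cite{FKNP21}, a sparse random network contains all of them for some outcome of the mixing.
Third, we combine constantly many such phases to serve the agents who accept only few objects.

\section{Preliminaries and Preprocessing}\label{sec:prelim}
Let $N$ be a set of $n$ agents and $X$ a set of $n$ objects.
An \emph{assignment} is a bijection from $N$ to $X$.
We identify it with its set of agent-object pairs and call subsets of assignments \emph{partial assignments}.
A swap is \emph{rational} if both agents strictly prefer the object they receive to the object they give away.

\begin{center}
\begin{minipage}{0.95\textwidth}
\ra

\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & Strict preferences of $N$ over $X$, a graph $G$ on $N$, and assignments $\sigma_0$ and $\sigma$.\\
\textbf{Question:} & Is $\sigma$ \emph{reachable}, that is, do rational swaps along edges of $G$ lead from $\sigma_0$ to~$\sigma$?
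\end{tabularx}
\end{minipage}
\end{center}

An assignment is \emph{Pareto-efficient} if no other assignment is at least as good for every agent.
A set of agents \emph{blocks} an assignment if it can redistribute its initial objects so that none of its members is worse off and one is better off.
The \emph{core} is the unique unblocked assignment~\cite{RP77}.

In a \emph{random market}, $\sigma_0$ is fixed and the utilities $U(v,x)$ for $v\in N$ and $x\in X$ are independent and uniform in $[0,1]$.
Agents prefer higher utility, so their rankings are independent and uniform.
The graph $G(n,p)$ contains each edge independently with probability~$p$.
An event holds \emph{with high probability} (w.h.p.) if its probability tends to~$1$ as $n\to\infty$, and we always assume that $n$ is large.
Besides Chernoff bounds, we use three known results.

\begin{description}
\item[Harris' inequality~\cite{Har60}.] Two decreasing functions of independent bits are nonnegatively correlated. An increasing and a decreasing one are nonpositively correlated.
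\item[Bounded differences~\cite{War16}.] Let $f$ be a function of independent bits whose expectations sum to at most~$\mu$. If flipping one bit changes $f$ by at most~$2$, then $\Pr(f\le \E f-t)\le\exp(-t^2/(8\mu+4t/3))$.
\item[Spread theorem~{\cite[Theorem 1.6 and Remark 2.2]{FKNP21}}.] There is a constant $C_0$ with the following property. Let $F$ be a random subset of a finite set $\Omega$ with $|F|\le\ell$ and $\Pr(S\subseteq F)\le q^{|S|}$ for all $S\subseteq\Omega$. Select each element of $\Omega$ independently with probability at least $C_0q\ln\ell$. With probability tending to~$1$ as $\ell\to\infty$, the selected set contains a possible value of~$F$.
\end{description}

The core depends on the preferences.
We now remove this dependence by passing to instances with a fixed target.

\begin{definition}
A \emph{frame} consists of a target $\sigma$ and of values $s_v=U(v,\sigma_0(v))$ and $t_v=U(v,\sigma(v))$ for all agents~$v$, where $s_v<t_v$ unless $\sigma(v)=\sigma_0(v)$.
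In the \emph{market of the frame}, all other utilities are independent and uniform in $[0,1]$.
The \emph{room} of $v$ is $t_v-s_v$, and the \emph{successor} of $v$ is $v^+:=\sigma^{-1}(\sigma_0(v))$.
The frame is \emph{admissible} if
\begin{enumerate}
\item[(A1)] at least $3n/4$ agents have room at least $1/10$, and
\item[(A2)] whenever $v^+\ne v$, at least one of $v$ and $v^+$ has room at least $n^{-2/3}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:frame}
Fix a distribution of networks.
Suppose that in the market of every admissible frame the target is reachable with probability $1-o(1)$, uniformly over the frames.
Then the core of a random market is reachable w.h.p.
The same holds with a bound on the number of swaps per agent.
\end{lemma}
\begin{proof}
Consider the frame of the core.
The core for a uniformly random initial assignment is distributed like the outcome of serial dictatorship in a uniformly random order, where each agent in turn takes its best remaining object~\cite{AS98,Knu96}.
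By symmetry of the utilities, fixing $\sigma_0$ does not change the distribution of $(t_v)$.
Hence the expected number of agents with $t_v<y$ is $\sum_{i=1}^n y^i$.
So w.h.p.\ all agents have $t_v\ge1/\ln n$, and all but $o(n)$ have $t_v\ge0.9$.
Since w.h.p.\ $(0.8-o(1))n$ agents have $s_v\le0.8$, condition (A1) follows.

Say that $v$ \emph{envies} $x$ if $U(v,x)>t_v$.
For fixed $\sigma$ and $(t_v)$, the event that $\sigma$ is unblocked depends only on the envy indicators and is decreasing in them.
Given the core and $(t_v)$, the values $s_v$ with $v^+\neq v$ are therefore independent and uniform in $[0,t_v]$.
Thus (A2) fails with probability at most $n(n^{-2/3}\ln n)^2+o(1)=o(1)$.

Finally, fix an admissible frame and consider its market.
A sequence of rational swaps that ends in $\sigma$ never gives an agent an object it envies.
Lowering such a utility below $t_v$ keeps the sequence rational.
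So the probability that $\sigma$ is reachable, given the envy indicators, is also decreasing in them.
By Harris' inequality, conditioning on $\sigma$ being the core does not decrease this probability.
\end{proof}

\section{Reaching the Core on Random Networks}\label{sec:upper}
In this section we show that the target of an admissible frame is reachable on a random network of degree $C\ln^2n$.
Most of the trading is done by a set $R$ of $r=\Theta(n)$ agents, the \emph{routers}, and it is divided into \emph{phases}.
Subsection~\ref{sec:mix} describes the first part of a phase, which mixes the objects of the routers.
Subsection~\ref{sec:deliver} describes the second part, which brings objects to prescribed agents.
Subsection~\ref{sec:phases} chooses the routers and combines the phases.

Until then, we replace the preferences of the routers by independent bits.
One may think of a slot as a short interval of utilities.

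\begin{definition}
Consider an ordered list of \emph{slots}, each with a \emph{width}.
For each router~$v$, object~$x$, and slot~$i$ there is an independent \emph{bit} $(v,x,i)$, which is on with probability equal to the width of~$i$.
Some router-object pairs are \emph{barred}, and a pair becomes barred once the router has held the object.
A sequence of swaps is \emph{legal} if no router receives an object that is barred for it, and the objects received by each router can be given strictly increasing slots such that the corresponding bits are on.
\end{definition}

A phase starts from a given assignment $\alpha_0$ of $r$ objects to the routers.
Each router and each object of $X$ is in at most $(\ln n)^{3/2}$ barred pairs.
The phase has its own slots of total width $7\eta$, where $\eta\in(0,1)$ is a constant.
It also has two independent copies $G_1$ and $G_2$ of $G(n,p)$, where
\[
d:=pr\ge C_1\ln^2n
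\]
and $C_1$ is sufficiently large in terms of~$\eta$.
All estimates below are uniform in the starting data.

\subsection{Mixing the Objects}\label{sec:mix}
In this subsection we only consider the routers, their objects, and the graph $G_1[R]$.
Set $m:=50$, $\kappa:=10^{-4}$, and $\eps:=(\kappa/8)^2$.
An integer $K$ depending only on $\eps$ will be chosen in Lemma~\ref{lem:typical}.
Let
\[
\lambda:=e\cdot3^K,\qquad J_0:=\lceil(4/\kappa)\ln n\rceil,\qquad J_1:=\lceil(\ln\ln n)^2\rceil,\qquad J:=2J_0+J_1 .
\]
The mixing has $k:=KJ$ rounds, which we group into $J$ \emph{blocks} of $K$ consecutive rounds.
Round~$j$ has its own slot.
Its width $q_j$ is $\eta/(2KJ_0)$ in the first $2J_0$ blocks and $\eta/(KJ_1)$ afterwards.
The widths are nondecreasing and sum to $2\eta$.
We take $C_1$ so large that
\[
\xi:=\frac{m(k+1/q_1)}{\sqrt d}\le\min\{\kappa/8,\lambda^{-1/2}\},
\qquad\text{and we set}\qquad
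\theta_j:=\frac1{10\,d\,q_j^2}\le1 .
\]

\begin{construction}\label{con:run}
A \emph{run} consists of the rounds $j=1,\dots,k$.
In round~$j$, each pair of routers is \emph{proposed} independently with probability $\theta_j$, and the proposed pairs are examined in a fixed order.
Routers $u$ and $w$, holding $x$ and $y$, swap if
\begin{enumerate}
\item $uw$ is an edge of $G_1$ that this run has not used yet, and neither $(w,x)$ nor $(u,y)$ is barred,
\item the bits $(w,x,j)$ and $(u,y,j)$ are on, and
\item neither $u$ nor $w$ has swapped in this round.
\end{enumerate}
The assignment after round $j$ is $\alpha_j$, and the \emph{history} of the run is the list of its swaps and their rounds.
\end{construction}

Every run is legal.
We call $G_1$ and the bits the \emph{environment}.
The proposals are the run's own randomness.
To record whether an object has moved often in the recent past, we give it a weight.
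Let $\omega_0(x):=1$.
Let $\omega_j(x):=\min\{1,2\omega_{j-1}(x)\}$ if $x$ moves in round~$j$, and $\omega_j(x):=(1-\kappa)\omega_{j-1}(x)$ otherwise.

\begin{definition}
A run is \emph{typical} if
\begin{enumerate}
\item[(T1)] $\sum_x\omega_j(x)^{-50}\le r\ln^2n$ for every $j$, and
\item[(T2)] for every block and every set $Y$ of objects with $\eps r\le|Y|\le(1-\eps)r$, at least $r$ swaps of the block exchange an object in $Y$ with an object outside of~$Y$.
\end{enumerate}
\end{definition}

By the inequality of arithmetic and geometric means, (T1) implies for every nonempty set $Y$ of objects that
\begin{equation}\label{eq:weights}
\prod_{x\in Y}\omega_j(x)^{-1}\le\bigl(r\ln^2n/|Y|\bigr)^{|Y|/50}.
\end{equation}

\begin{lemma}\label{lem:typical}
If $K$ is a sufficiently large constant, then a run in a random environment is typical w.h.p.
\end{lemma}
\begin{proof}
W.h.p.\ all degrees of $G_1[R]$ lie in $[d/2,2d]$, and every cut with at least $\eps r$ routers on each side has at least $\eps rd/4$ edges.
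Fix such a graph and everything that happened before round~$j$.
Call an edge \emph{eligible} if it meets condition~1 at the start of the round.
Only $O((\ln n)^{3/2})=o(d)$ edges at each router are not eligible.
An eligible edge is a \emph{candidate} if it is proposed and meets condition~2 at the start of the round.
This happens independently with probability $\theta_jq_j^2=1/(10d)$.
A candidate that meets no other candidate is \emph{isolated}, and its swap is performed.
Each eligible edge is an isolated candidate with probability at least $(1-0.4)/(10d)\ge1/(20d)$.

Hence each object moves with probability at least $(d/3)/(20d)=1/60$.
Since $\frac{59}{60}(1-\kappa)^{-50}+2^{-50}<0.99$, we obtain $\E\,\omega_j(x)^{-50}\le0.99\,\E\,\omega_{j-1}(x)^{-50}+1$.
So these expectations are at most $100$.
By Markov's inequality, (T1) fails with probability at most $100k/\ln^2n=o(1)$.

Now fix $Y$ as in (T2).
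In each round, at least $\eps rd/5$ eligible edges join a holder of an object of $Y$ to another router that holds no such object.
The number of isolated candidates among them has expectation at least $\eps r/100$.
It changes by at most~$2$ when one edge gains or loses the status of a candidate, and the expected number of candidates is at most $r/10$.
By bounded differences, it is below $\eps r/200$ with probability at most $e^{-cr}$, where $c>0$ depends only on~$\eps$.
Choose $K\ge\max\{400/\eps,2/c\}$.
If (T2) fails for $Y$ and a block, then the last event occurs in at least $K/2$ rounds of the block.
This has probability at most $2^Ke^{-r}$.
A union bound over at most $2^rJ$ choices completes the proof.
\end{proof}

We need the outcome of a run to be well mixed for a \emph{fixed} environment.
For this purpose we compare several runs that share the environment and have independent proposals.
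In the next three lemmas, we condition on arbitrary histories of at most $m$ earlier runs and study one further run.
An edge or bit is \emph{old} if a swap of an earlier run used it.
All other pairs of routers are \emph{new}.
Let $p_{uw}:=1$ if $uw$ is old and $p_{uw}:=p$ otherwise.
Similarly, let $A_j(x,w):=1$ if the bit $(w,x,j)$ is old and $A_j(x,w):=q_j$ otherwise.

\begin{lemma}\label{lem:round}
Let $M$ be a set of disjoint pairs of routers.
Given the history of the first $j-1$ rounds, the probability that all pairs in $M$ swap in round $j$ is at most
\[
\prod_{uw\in M}\theta_j\,p_{uw}\,A_j(\alpha_{j-1}(u),w)\,A_j(\alpha_{j-1}(w),u).
\]
\end{lemma}
\begin{proof}
Regard the edges of $G_1$ as bits as well.
For fixed proposals, a history does not change if we switch off a bit that it does not use.
So, given all the histories, the law of the unused bits is their product law reweighted by a decreasing function.
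By Harris' inequality, any given unused bits are all on with at most their unconditional probability.
If the present run has already used a pair of~$M$, then that pair cannot swap.
Otherwise, every required bit is either old or unused.
The proposals of round~$j$ are independent of everything else.
\end{proof}

The functions $A_j$ are small except in a few places.
We capture this property as follows.
A \emph{$j$-profile} is a function $g$ from object-router pairs to $[0,1]$ such that $g\le q_j+\Delta$ for some nonnegative matrix $\Delta$ whose row and column sums are at most~$m$.
Both $A_j$ and the constant $q_j$ are $j$-profiles.
Convex combinations of $j$-profiles are $j$-profiles, and every $j$-profile is a $(j+1)$-profile.

Let $g$ be a $j$-profile.
Every router $w$ has at most $mk$ old edges, so
\begin{equation}\label{eq:old}
\sqrt{\theta_j}\sum_{u:\ uw\text{ old}}g(x,u)\le\sqrt{\theta_j}\,(mkq_j+m)\le\xi .
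\end{equation}
Next, let $(w_x)_{x\in Y}$ be distinct routers.
We have $g(x,w_y)g(y,w_x)\le q_j^2+\Delta(x,w_y)+\Delta(y,w_x)$ and $\theta_jp=1/(10rq_j^2)$.
For fixed $x$, the sum of $\theta_jp\,g(x,w_y)g(y,w_x)$ over $y\in Y$ is thus at most $|Y|/(10r)+o(1)$.
Choosing the pairs of a partition of $Y$ into pairs one after the other gives
\begin{equation}\label{eq:pairs}
\sum_{\text{pairings of }Y}\ \prod_{\text{pairs }xy}\theta_jp\,g(x,w_y)g(y,w_x)\le
\begin{cases}\eps^{|Y|/2}&\text{if }|Y|\le\eps r,\\ 1&\text{always.}\end{cases}
\end{equation}

We first follow at most $\eps r$ objects.
Such an object usually swaps over a new edge with an object that we do not follow, and then its previous position no longer matters.
This resembles Broder's marking argument for random transpositions, see~\cite{Dia88}.
Define
\[
z_0:=1/q_1\qquad\text{and}\qquad z_j:=(1-\kappa/2)z_{j-1}+\theta_jp .
\]
Since $(1-\kappa/2)^{J_0}\le n^{-2}$ and $(1-\kappa/2)^{KJ_1/2}\ln^2n=o(1)$, solving the recursion shows that
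\begin{equation}\label{eq:z}
rz_j=O(\ln^2n)\ \text{ for }j\ge J_0\qquad\text{and}\qquad rz_j\le(\ln n)^{o(1)}\ \text{ for }j\ge k-KJ_1/2 .
\end{equation}

\begin{lemma}\label{lem:small}
Let $q_0:=q_1$.
For each $j\ge0$ there is a $j$-profile $g_j$ such that every partial assignment $Q=\{(w_x,x)\mid x\in Y\}$ with $|Y|\le\eps r$ satisfies
\[
\E\Bigl[\one_{Q\subseteq\alpha_j}\prod_{x\in Y}\omega_j(x)\Bigr]\le\prod_{x\in Y}z_j\,g_j(x,w_x).
\]
\end{lemma}
\begin{proof}
We use induction on $j$, starting with $g_0:=q_0$.
Write $z:=z_{j-1}$ and $g:=g_{j-1}$.
If $Q\subseteq\alpha_j$, then each $x\in Y$ does one of four things in round~$j$:
\begin{enumerate}
\item[(i)] it stays at $w_x$,
\item[(ii)] it comes from some router $u_x$ over an old edge,
\item[(iii)] it swaps over a new edge with some $y\in Y$, or
\item[(iv)] it swaps over a new edge with an object outside of $Y$.
\end{enumerate}
Fix these types, the routers $u_x$, and the pairing of the objects of type~(iii).
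This prescribes the positions in $\alpha_{j-1}$ of all objects of the first three types.
Together with the history of the first $j-1$ rounds, it also determines all swaps of objects of $Y$ in round~$j$.
We bound their probability by Lemma~\ref{lem:round} and distribute the bound over the objects.
A swap serves at most two objects of~$Y$.
So the bound is at most a product with one factor per moving object, namely $A_j(x,w_x)$ times $\sqrt{\theta_j}$, $\sqrt{\theta_jp}$, or $\theta_jp$ for the types (ii), (iii), and (iv).

The weight of an object is multiplied by $1-\kappa$ for type~(i) and by at most~$2$ for the types (ii) and~(iii).
For type~(iv) we use $\omega_j(x)\le1$.
Now apply the induction hypothesis to the objects of the first three types.
Then sum over the routers $u_x$ using~\eqref{eq:old}, over the pairings using~\eqref{eq:pairs}, and over the types.
The result is at most
\[
\prod_{x\in Y}\Bigl((1-\kappa)z\,g(x,w_x)+\bigl(2\xi z+2\sqrt\eps\,z+\theta_jp\bigr)A_j(x,w_x)\Bigr).
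\]
As $2\xi+2\sqrt\eps\le\kappa/2$, we may define $g_j$ by $z_jg_j:=(1-\kappa)zg+(\kappa z/2+\theta_jp)A_j$.
This is a convex combination of $j$-profiles.
\end{proof}

If we follow all objects, then type~(iv) never occurs and we need another argument.
Old edges are rarely used, so some late block mostly uses new edges.
These edges connect almost all objects, and a spanning tree of them can be reconstructed from the assignments before and after the block.

\begin{lemma}\label{lem:large}
For every assignment $\alpha$, the probability that the run is typical and $\alpha_k=\alpha$ is at most $\bigl((\ln n)^{\eps/25+o(1)}/r\bigr)^r$.
\end{lemma}
\begin{proof}
Call a block \emph{stale} if at least $r$ of its swaps use old edges.
For a profile $g$, write $g[\alpha]:=\prod_{w\in R}g(\alpha(w),w)$.

\emph{Stale blocks are unlikely.}
Let $\mathcal E$ be an event determined by the first $i\ge1$ blocks and let $q:=q_{iK}$.
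Suppose that $\Pr(\mathcal E,\ \alpha_{iK}=\alpha)\le\mu q^r$ for all~$\alpha$.
We claim that then, for all~$\alpha$,
\begin{equation}\label{eq:stale}
\Pr(\mathcal E,\text{ all later blocks are stale},\ \alpha_k=\alpha)\le\mu\,e^{-r(J-i)}.
\end{equation}
For $j\ge iK$, let $O_j$ be the number of swaps over old edges in the rounds $iK+1,\dots,j$, and let $f_j(\alpha):=\E[\one_{\mathcal E}\one_{\alpha_j=\alpha}\lambda^{O_j}]$.
Suppose that $f_{j-1}\le\mu'g[\,\cdot\,]$ for a $j$-profile~$g$.
To bound $f_j(\alpha)$, sum over the swaps of round~$j$ and apply Lemma~\ref{lem:round}.
An object $x$ that stays at its holder $w$ in $\alpha$ contributes $g(x,w)$.
If it arrives over an old edge, then it contributes at most $\sqrt\lambda\,\xi A_j(x,w)\le A_j(x,w)$ by~\eqref{eq:old}.
If it arrives over a new edge, then it contributes at most $A_j(x,w)$ by~\eqref{eq:pairs}.
Hence $f_j\le3^r\mu'g'[\,\cdot\,]$ for the $j$-profile $g':=(g+2A_j)/3$.
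Starting with the constant profile $q$, we obtain $f_k\le\mu\,3^{Kr(J-i)}$.
On the event in~\eqref{eq:stale} we have $O_k\ge r(J-i)$.
Since $\lambda=e\cdot3^K$, the claim follows.

\emph{A block that is not stale.}
Let $i>J_0$, $j:=(i-1)K$, $q:=q_{iK}$, and $\theta:=\theta_{iK}$.
Let $\mathcal E_i$ be the event that (T1) holds for~$j$ and that block~$i$ satisfies (T2) and is not stale.
Join two objects if they are swapped over a new edge in block~$i$.
On $\mathcal E_i$, no union of components of this graph has between $\eps r$ and $(1-\eps)r$ objects.
So one component contains all objects except for a set $Y$ with $|Y|<\eps r$.
Choose a spanning tree of this component and call the corresponding $r-|Y|-1$ swaps \emph{tree swaps}.
We record
\begin{itemize}
\item the set $Y$,
\item for each round of the block, the pairs of routers that perform non-tree swaps, and
\item for each round of the block, the set of routers that take part in tree swaps.
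\end{itemize}
Fix a record and the assignment $\alpha=\alpha_{iK}$.
The objects of $Y$ take part in no tree swaps, so tracing them backwards determines their positions in~$\alpha_j$.
By Lemma~\ref{lem:small} and~\eqref{eq:weights}, the probability that they have these positions and that (T1) holds for $j$ is at most $z_j^{|Y|}e^r(\ln n)^{\eps r/25}$.

Given also $\alpha_j$, the tree swaps are determined.
To see this, suppose that some of them are still unknown.
Trace each object forwards from $\alpha_j$ to its first unknown swap, and backwards from $\alpha$ to its last one.
The record tells us when such a swap is met.
The unknown swaps form a forest on the objects, and for a leaf of this forest both traces stop in the same round.
Whenever this happens, they stop at the two routers of that swap, which thereby becomes known.

Thus at most one sequence of swaps in the block fits the record, $\alpha_j$, and~$\alpha$.
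By Lemma~\ref{lem:round}, its conditional probability is at most the product of $\theta p_{uw}$ over its swaps.
Each tree swap contributes $\theta p\le z_j$.
The sum of the products over all choices of non-tree swaps is at most $(1+\theta(d+mk))^{Kr}\le(2/q^2)^{Kr}$.
The rest of the record has at most $2^{(K+1)r}$ values.
Using $1/z_j\le10r$, we obtain
\[
\Pr(\mathcal E_i,\ \alpha_{iK}=\alpha)\le2^{(K+1)r}(2/q^2)^{Kr}z_j^{r-1}e^r(\ln n)^{\eps r/25}\le q^r\bigl(\Lambda_i(\ln n)^{\eps/25}/r\bigr)^r,
\]
where $\Lambda_i=O(rz_j\,q^{-2K-1})$.

\emph{Combining the bounds.}
In a typical run, either all blocks after block $J_0$ are stale, or there is a last block $i>J_0$ that is not stale and $\mathcal E_i$ holds.
For the first case, apply~\eqref{eq:stale} to the sure event with $i=J_0$ and $\mu=q_1^{-r}$.
This gives at most $r^{-r}$.
For the second case, \eqref{eq:stale} gives $\bigl(\Lambda_ie^{-(J-i)}(\ln n)^{\eps/25}/r\bigr)^r$.
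If $(i-1)K\ge k-KJ_1/2$, then $\Lambda_i\le(\ln n)^{o(1)}$ by~\eqref{eq:z}.
Otherwise $\Lambda_i\le(\ln n)^{O(1)}$ and $J-i\ge J_1/2-1$, so $\Lambda_ie^{-(J-i)}\le1$.
Summing over $i$ proves the lemma.
\end{proof}

We now return to a fixed environment.
The last step of the following proof, conditioning on a maximal overrepresented set, is familiar from the work of Alweiss et al.~\cite{ALWZ21} on sunflowers.
Let $L:=2(\ln n)^{1/5}$.

\begin{proposition}\label{prop:mix}
W.h.p.\ the environment has the following property.
There are a set $X_0$ of fewer than $r/\ln^2n$ objects and a probability distribution on the possible runs such that
\[
\Pr(Q\subseteq\alpha_k)\le(L/r)^{|Q|}
\]
for every partial assignment $Q$ that involves no object of~$X_0$.
\end{proposition}
\begin{proof}
Let $L_0:=(\ln n)^{1/10}$ and let $Q$ be a partial assignment of size $t\ge r/\ln^2n$.
Given at most $m=50$ earlier histories, the probability that a run is typical and $Q\subseteq\alpha_k$ is at most $(L_0/r)^t$.
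For $t\le\eps r$, this follows from Lemma~\ref{lem:small} and~\eqref{eq:z}, because the right-hand side of~\eqref{eq:weights} is at most $(\ln n)^{0.08t}$.
For $t>\eps r$, sum Lemma~\ref{lem:large} over the at most $r^{r-t}$ assignments that contain~$Q$.
This gives $((\ln n)^{1/25+o(1)}/r)^t$.

Let $\nu(Q)$ be the probability, given only the environment, that a run is typical and $Q\subseteq\alpha_k$.
Performing $51$ runs in succession shows that $\E\,\nu(Q)^{51}\le(L_0/r)^{51t}$.
Call $Q$ \emph{heavy} if its size $t$ is at least $r/\ln^2n$ and $\nu(Q)>(L_0^2/r)^t$.
There are at most $\binom rt r^t\le(er\ln^2n)^t$ partial assignments of such a size~$t$.
So the probability that a run is typical and its outcome contains a heavy set is at most
\[
\sum_{t\ge r/\ln^2n}(er\ln^2n)^t\,(L_0/r)^{51t}\,(r/L_0^2)^{50t}=\sum_{t\ge r/\ln^2n}\bigl(e(\ln n)^{-2.9}\bigr)^t=o(1).
\]
By Lemma~\ref{lem:typical}, w.h.p.\ the environment is therefore such that, with probability at least $1/2$, a run is typical and its outcome contains no heavy set.
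Fix such an environment and condition on this event.
Now $\Pr(Q\subseteq\alpha_k)\le2(L_0^2/r)^{|Q|}<(L/r)^{|Q|}$ whenever $|Q|\ge r/\ln^2n$.

Let $Q_0$ be an inclusion-maximal partial assignment with $\Pr(Q_0\subseteq\alpha_k)\ge(L/r)^{|Q_0|}$, possibly empty.
Then $|Q_0|<r/\ln^2n$.
Let $X_0$ be its set of objects and condition further on $Q_0\subseteq\alpha_k$.
If some $Q$ violated the claimed bound, then $Q\cup Q_0$ would contradict the maximality of~$Q_0$.
\end{proof}

\subsection{Delivery of Objects}\label{sec:deliver}
Each phase has one of two tasks.
In both of them, certain objects of the routers have pairwise distinct \emph{destinations}.

\begin{description}
\item[Delivery.] There is a set $W$ of at most $r/4$ agents outside of $R$. Each $v\in W$ holds an object $y_v$ and is the destination of an object $x_v$ held by a router. We want a legal sequence in which each $v\in W$ swaps once and receives~$x_v$.
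\item[Completion.] There are a target $\sigma$, a router $b$, and an agent $a\notin R$ that holds $x^*:=\sigma(b)$. The routers hold the objects $\sigma(v)$ for $v\in(R\cup\{a\})\setminus\{b\}$, and the destination of $\sigma(v)$ is~$v$. No router $v$ holds $\sigma(v)$, and these pairs are barred. We want a legal sequence among the routers, followed by a \emph{rotation} in which $x^*$ travels from $a$ through every router once and ends at~$b$. Afterwards, every agent in $R\cup\{a\}$ has to hold its target.
\end{description}

For completion, the current assignment defines a permutation $\pi$ of $R$.
It maps each router to the destination of its object, with $a$ replaced by~$b$.
Only $b$ can be a fixed point of~$\pi$.
Every swap changes the number of cycles of $\pi$ by one, and a swap between two different cycles merges them.
If $\pi$ is a single cycle, then following destinations from $b$ gives a path through all routers that ends at~$a$.
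Sending $x^*$ backwards along this path is the desired rotation, just as in Figure~\ref{fig:example}.

The next construction solves both tasks while ignoring the network.
It uses five further slots $\mathsf A,\mathsf B,\mathsf C,\mathsf D,\mathsf E$, in this order, each of width~$\eta$.

\begin{construction}\label{con:deliver}
Draw a run from the distribution of Proposition~\ref{prop:mix}.
Then perform the stages below.
In a \emph{hop}, a router $u$ swaps its object with a \emph{helper}~$w$.
The helper is uniform among the allowed routers for which all required bits are on and no required pair is barred.
We \emph{abort} if there are fewer than $\eta^3r/8$ choices.
\begin{enumerate}
\item Each object of $X_0$ in turn is moved by $\ell:=\lceil\ln n\rceil$ consecutive hops. A router is allowed if it has not held an object of $X_0$ during this stage. The helper receives in slot~$\mathsf A$ and $u$ in slot~$\mathsf B$.
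\item Here the helper receives in slot~$\mathsf C$ and $u$ in slot~$\mathsf D$. A router is \emph{unused} if it has not swapped in this stage.

For delivery, each $x_v$ is moved by one hop. The allowed routers are the unused ones that hold no object with a destination. We additionally require that the helper can receive $y_v$ in slot~$\mathsf E$.

For completion, abort if $\pi$ has more than $r/10$ cycles. Otherwise, as long as there are two or more cycles, let an unused router $u$ on a shortest cycle hop. The allowed routers are the unused ones on other cycles.
\item For delivery, each $v\in W$ swaps with the holder of $x_v$. For completion, perform the rotation.
\end{enumerate}
Let $F$ be the set of pairs of agents that swap in these three stages.
\end{construction}

The router $u$ in stage~2 of a completion exists.
Indeed, a cycle that was merged from $i$ cycles has at least $2i-1$ routers, and only $2i-2$ of them have been used.

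\begin{lemma}\label{lem:abort}
W.h.p.\ the bits of the five further slots are such that Construction~\ref{con:deliver} aborts with probability at most $1/2$.
\end{lemma}
\begin{proof}
By Markov's inequality, it suffices to show that the probability of aborting is $o(1)$ when these bits are random too.
W.h.p.\ each object has at least $\eta r/2$ routers whose $\mathsf A$-bit for it is on.
In a hop of stage~1, only $o(r)$ routers are disallowed or lead to a barred pair, and the $\mathsf B$-bits of $u$ have not been inspected before.
In a hop of stage~2, at least $r/4$ routers are allowed and lead to no barred pair.
Each of them requires at most three bits, none of which has been inspected before.
So each of the at most $r$ hops has too few choices with probability $e^{-\Omega(r)}$.

It remains to bound the number of cycles.
A permutation is determined by the set of smallest elements of its cycles and the images of all other elements.
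Hence at most $2^rr^{19r/20}$ permutations have $r/20$ or more cycles.
After the run, each permutation has probability at most $(L/r)^{r-|X_0|}=r^{-(1-o(1))r}$.
So w.h.p.\ there are fewer than $r/20$ cycles, and stage~1 adds at most $\ell|X_0|=o(r)$.
\end{proof}

We next show that no set of pairs is likely to be needed.

\begin{lemma}\label{lem:spread}
Fix an environment as in Proposition~\ref{prop:mix} and bits as in Lemma~\ref{lem:abort}.
Given that Construction~\ref{con:deliver} does not abort, every set $S$ of pairs satisfies $\Pr(S\subseteq F)\le(O(L^4)/r)^{|S|}$.
\end{lemma}
\begin{proof}
The conditioning costs a factor of at most~$2$.
So we use unconditional probabilities, and all events include that no abort has happened so far.
Given the past, a hop picks a given helper with probability at most $c/r$, where $c:=8/\eta^3$.
Let $H$ be a random graph on $R$ and $\varphi$ a random map from the objects to~$R$.
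Call $(H,\varphi)$ \emph{$M$-spread} if, for all sets $S$ of pairs of routers and all sets $Q$ of router-object pairs,
\[
\Pr\bigl(S\subseteq H\text{ and }\varphi(x)=w\text{ for all }(w,x)\in Q\bigr)\le(M/r)^{|S|+|Q|}.
\]

Suppose that $(H,\varphi)$ is $M$-spread, $H$ has maximum degree at most~$3$, and each $\varphi'(x)$ equals $\varphi(x)$ or is adjacent to it in~$H$.
We claim that $(H,\varphi')$ is $M(M+4)$-spread.
Given $S$ and $Q$, guess $\varphi(x)$ for the pairs $(w,x)\in Q$ one at a time, and keep track of the edges that $H$ is required to contain.
At most four guesses require no further edge, namely $w$ and its neighbors along edges already required.
Each of the at most $r$ other guesses adds an edge and hence a factor $M/r$.
So summing over the guesses costs a factor of at most $M+4$ for each pair in~$Q$, which proves the claim.

Let $H_1$ and $H_2$ be the graphs of the hops in stages 1 and~2.
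Let $\varphi_0(x)$ be the holder of $x$ after the run if $x\notin X_0$, and its holder after stage~1 if $x\in X_0$.
We show that $(H_1,\varphi_0)$ is $O(L)$-spread.
Proposition~\ref{prop:mix} accounts for the pairs of $Q$ with $x\notin X_0$.
Now fix the run, and regard each pair $(w,x)\in Q$ with $x\in X_0$ as an edge between $w$ and an extra vertex~$x$.
Each $x\in X_0$ then yields a path with two fixed ends, its first holder and~$x$, and with $\ell$ helpers in between.
These paths are vertex-disjoint, and each component of the required edges has to be a subpath of one of them.
Consider a component with $i$ edges.
\begin{itemize}
\item If it contains no fixed end, then it has at most $2\ell|X_0|\le r$ possible locations, each of which prescribes $i+1$ helpers.
\item If it contains one fixed end, then its location is determined and it prescribes $i$ helpers.
\item If it contains two fixed ends, then it prescribes $i-1$ helpers, but $i=\ell+1$ and so $r\le3^i$.
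\end{itemize}
In each case the component contributes a factor of at most $(3c^2/r)^i$, as required.

By the claim, $H_1$ together with the positions after stage~1 is $O(L^2)$-spread.
In stage~2, each router hops at most once.
Choosing an orientation for each pair, we see that $H_2$ contains a given set $S$ with conditional probability at most $(2c/r)^{|S|}$.
Hence $H_1\cup H_2$ together with the positions after stage~1 is $O(L^2)$-spread.
This graph has maximum degree at most~$3$.
By the claim, together with the positions after stage~2 it is $O(L^4)$-spread.

Finally, each pair of $F$ either lies in $H_1\cup H_2$ or joins the destination of an object to its holder after stage~2.
A destination identifies its object.
So a pair can belong to $F$ in at most three ways, and summing over the $3^{|S|}$ choices proves the lemma.
\end{proof}

We can now bring in the second graph of the phase.

\begin{proposition}\label{prop:phase}
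For either task, w.h.p.\ there is a solution that only uses edges of $G_1\cup G_2$ and in which every agent and every object takes part in $O(\ln n)$ swaps.
\end{proposition}
\begin{proof}
The distribution of $F$ in Lemma~\ref{lem:spread} does not depend on~$G_2$.
We have $|F|\le3n$ and $O(L^4/r)\cdot\ln(3n)=O((\ln n)^{1.8}/r)=o(p)$.
By the spread theorem, w.h.p.\ $G_2$ contains the set $F$ of some execution of Construction~\ref{con:deliver} that does not abort.
This execution is a solution.
\end{proof}

\subsection{Reduction to Constantly Many Phases}\label{sec:phases}
It remains to choose the routers, to serve the other agents, and to replace the bits by utilities.
An agent can only be served once its target object has been released by its initial owner.
To keep the resulting waiting chains short, we lend intermediate objects to some agents.

\begin{proposition}\label{prop:frame}
There is a constant $C$ such that the following holds on an Erd\H{o}s--R\'enyi network with edge probability at least $C(\ln^2n)/n$.
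In the market of every admissible frame, the target is reachable with $O(\ln n)$ swaps per agent with probability $1-o(1)$, uniformly over the frames.
\end{proposition}
\begin{proof}
\emph{Routers.}
Call an agent \emph{flexible} if its room is at least $1/10$.
Fix a flexible agent~$b$, and let $x^*:=\sigma(b)$ and $a:=\sigma_0^{-1}(x^*)$.
Let $R$ consist of $b$ and of all flexible agents $v\notin\{a,b\}$ with
\[
s_v+1/20<U(v,x^*)<s_v+1/10 .
\]
Let the \emph{pool} be the set of all objects $\sigma_0(v)$ with $v,v^+\in R$.
By (A1), there are at least $n/2$ agents $v$ such that both $v$ and $v^+$ are flexible.
By Chebyshev's inequality, w.h.p.\ $r\ge n/40$ and the pool has at least $n/1000$ objects.

\emph{Loans.}
The \emph{clients} are the agents $v\notin R\cup\{a\}$ with $v^+\neq v$.
The successor map divides them into paths and cycles.
Since $a^+=b$, the first client of each path is the successor of a router.
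Let $h:=2000$.
Cut each path or cycle with at least $h$ clients into intervals of between $h$ and $2h$ clients.
In each interval, and in each cycle with fewer than $h$ clients, choose one \emph{borrower} with room at least $n^{-2/3}$.
This is possible by (A2).
Every client now lies between $1$ and $4h$ successor steps after a router or a borrower.

Distribute the short cycles evenly over $h$ groups, and put all other clients into one more group.
Each group has at most $n/h$ borrowers, which is at most half the size of the pool.
Within each group, greedily choose distinct pool objects as \emph{loans}, such that each borrower $v$ gets one with utility in $(s_v,t_v)$.
These utilities have not been inspected yet.
So the choice fails with probability at most $n(1-n^{-2/3})^{n/2000}=o(1)$.

\emph{Schedule.}
We treat the groups one after another.
First, deliver the loans to the borrowers of the group.
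Then repeat the following step $4h$ times: deliver $\sigma(v)$ to each client $v$ of the group for which $\sigma(v)$ is currently held by a router.
Each delivery hands the client's previous object to the routers.
By induction, a client that lies $i$ steps after a router or a borrower is served within $i$ repetitions.
So the whole group is served, and all loans are back with the routers.

Each step delivers at most $r$ objects and can be split into five delivery phases.
After the last group, the routers hold exactly the objects $\sigma(v)$ for $v\in(R\cup\{a\})\setminus\{b\}$, and one completion phase reaches~$\sigma$.
The number of phases is at most $B:=5(h+1)(4h+1)+1$.
All swaps are rational for the clients and for~$a$.

Set $\eta:=1/(140B)$, so that all slots together have width at most $1/20$.
Write the edge probability as $2Bp$.
The network then contains the union of $2B$ independent copies of $G(n,p)$, and $pr\ge C_1\ln^2n$ if $C\ge80BC_1$.
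Initially, bar the pairs $(v,\sigma_0(v))$ and $(v,\sigma(v))$ for $v\in R$.
Each phase adds $O(\ln n)$ barred pairs for each router and each object.
Its graphs and bits are independent of the earlier phases.
By Proposition~\ref{prop:phase}, w.h.p.\ all phases succeed.

\emph{From bits to utilities.}
We have shown that w.h.p.\ there is a sequence of swaps in the network from $\sigma_0$ to $\sigma$ with the following properties.
It is rational for all agents outside of~$R$, and every agent swaps $O(\ln n)$ times.
Each router $v$ first receives distinct objects outside of $\{\sigma_0(v),\sigma(v),x^*\}$ in increasing slots whose bits are on.
It then receives $x^*$ and, if $v\ne b$, finally $\sigma(v)$.
Call the existence of such a sequence \emph{success}.

For each router $v$, realize the slots as consecutive intervals of the given widths in $(s_v,s_v+1/20)$.
The \emph{true bit} $(v,x,i)$ is on if $U(v,x)$ lies in interval~$i$.
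With true bits, a successful sequence is rational for the routers as well.
Following a coupling idea of McDiarmid~\cite{McD80}, we replace the independent bits by the true ones for one pair $(v,x)$ at a time.
Fix everything except the bits of this pair.
A sequence uses at most one of them.
So either success is certain, or it occurs exactly if a bit is on in some slot of a certain set~$I$.
With true bits, the latter has probability equal to the total width of~$I$.
With independent bits, it has at most this probability.
Hence no replacement makes success less likely.
\end{proof}

Lemma~\ref{lem:frame} and Proposition~\ref{prop:frame} yield our main theorem.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that the following holds.
If $np\ge C\ln^2n$, then w.h.p.\ the core of a random market is reachable on an independent network $G(n,p)$, with $O(\ln n)$ swaps per agent.
\end{theorem}

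\section{Unreachability of Efficient Assignments on Sparse Networks}\label{sec:lower}
In this section $G$ is an arbitrary fixed graph with average degree $d>0$.
The algorithms for trees~\cite{GLW17} and cycles~\cite{MB20} exploit that the order of disjoint swaps is irrelevant.
We use this fact for counting, by means of the normal form of Cartier and Foata~\cite{CF69}.
Exchanging two consecutive swaps on disjoint edges changes neither the outcome nor the rationality of a sequence.
Call two finite sequences of edges \emph{equivalent} if they differ by such exchanges.
Let $k_v(S)$ be the number of edges in the sequence $S$ that contain~$v$.

\begin{lemma}\label{lem:count}
There is a family $\mathcal S$ of sequences of edges of $G$ that meets every equivalence class and satisfies
\[
\sum_{S\in\mathcal S}\ \prod_{v\in N}\frac1{k_v(S)!}\le2^ne^{4n\sqrt d}.
\]
\end{lemma}
\begin{proof}
Let the \emph{level} of an edge in a sequence be one more than the highest level of an earlier edge that meets it, and $1$ if there is none.
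Let $\mathcal S$ consist of the sequences that are sorted by level, and in a fixed order within each level.
Every sequence is equivalent to one of these.
Each level is a matching, and each edge of level $i+1$ meets an edge of level~$i$.

Attach each edge of level~$1$ to one of its ends.
Attach each edge of level $i+1$ to an edge of level~$i$ at a common end.
This encodes $S$ by one \emph{$v$-tree} for each agent~$v$, where a $v$-tree is either empty or consists of an edge $vu$, a $v$-tree, and a $u$-tree.
The encoding determines $S$, since levels are depths.

Let $\gamma_v:=2(\sqrt d+\deg(v)/\sqrt d)$.
Give the edge $uv$ the weight $1/(\gamma_u\gamma_v)$, and give a tree the product of the weights of its edges.
The weights of the edges at any agent sum to at most $1/4$.
By induction on the depth, the total weight of all $v$-trees is at most $1+\frac14\cdot2\cdot2=2$.
Hence $\sum_{S\in\mathcal S}\prod_v\gamma_v^{-k_v(S)}\le2^n$.
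The lemma follows from $1/k!\le e^\gamma\gamma^{-k}$ and $\sum_v\gamma_v=4n\sqrt d$.
\end{proof}

The value $1-U(v,x)$ is the probability that $v$ prefers a given other object to~$x$.
We define the \emph{loss} of an assignment $\tau$ as the geometric mean of the values $1-U(v,\tau(v))$.
The next proposition limits how far trading can reduce it.

\begin{proposition}\label{prop:loss}
In a random market on $G$, with probability at least $1-2^{-n}$, every reachable assignment has loss at least $e^{-8\sqrt d}/64$.
\end{proposition}
\begin{proof}
Fix $S\in\mathcal S$ and let $\tau$ be its outcome.
The sequence is rational only if each agent $v$ holds $k_v(S)+1$ distinct objects in order of increasing utility.
Hence
\[
\E\Bigl[\one_{S\text{ rational}}\prod_v(1-U(v,\tau(v)))^{-1/2}\Bigr]\le\prod_v\int_0^1\frac{y^{k_v(S)}}{k_v(S)!}\,(1-y)^{-1/2}\,dy\le\prod_v\frac2{k_v(S)!}.
\]
Sum over $S$ and apply Lemma~\ref{lem:count} and Markov's inequality.
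With probability at least $1-2^{-n}$, every reachable $\tau$ satisfies $\prod_v(1-U(v,\tau(v)))^{-1/2}\le8^ne^{4n\sqrt d}$.
\end{proof}

Efficient assignments have a much smaller loss, which gives the converse of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
On every network of average degree at most $(\ln^2n)/100$ that is chosen independently of the preferences, w.h.p.\ no Pareto-efficient assignment of a random market is reachable.
In particular, the core is not reachable.
\end{theorem}
\begin{proof}
We may fix the network and assume that it has an edge.
By Proposition~\ref{prop:loss}, w.h.p.\ every reachable assignment has loss at least $n^{-0.8}/64$.

Every Pareto-efficient assignment is the outcome of serial dictatorship for some order of the agents~\cite{AS98}.
Fix an order, and let $1-Y_i/i$ be the utility of the agent that chooses among $i$ remaining objects.
The variables $Y_i$ are independent and satisfy $\Pr(Y_i>y)\le e^{-y}$.
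So $\E\,e^{Y_i/2}\le2$ and $\Pr(\sum_iY_i\ge4n\ln n)\le2^nn^{-2n}$.
Thus w.h.p.\ the sum is below $4n\ln n$ for all $n!$ orders.
By the inequality of arithmetic and geometric means, every Pareto-efficient assignment then has loss at most $4\ln n/(n!)^{1/n}\le4e(\ln n)/n$.
This is smaller than $n^{-0.8}/64$.
\end{proof}

M\"uller and Bentert~\cite{MB20} observed that in \ra{} one may assume that every agent ranks its target first.
Accordingly, in a \emph{random instance} the target $\sigma$ is uniform, each agent $v$ ranks $\sigma(v)$ first, and the remaining objects are ranked uniformly and independently.

\begin{corollary}\label{cor:planted}
A random instance of \ra{} is w.h.p.\ a no-instance on every fixed network of average degree at most $(\ln^2n)/100$.
It is w.h.p.\ a yes-instance on an independent network $G(n,p)$ with $np\ge C\ln^2n$.
\end{corollary}
\begin{proof}
A fixed $S\in\mathcal S$ ends in $\sigma$ with probability $1/n!$.
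Given this, it is rational with probability at most $\prod_v1/k_v(S)!$, since the objects that $v$ holds before its last one must be in increasing order.
By Lemma~\ref{lem:count}, a yes-instance has probability at most $2^nn^{0.4n}/n!=o(1)$.

For the second statement, set $t_v:=1$ for all agents, and draw $s_v$ independently and uniformly from $[0,1]$ whenever $v^+\ne v$.
The market of this frame is a random instance.
W.h.p.\ only $o(n)$ agents have $v^+=v$, so (A1) holds w.h.p., and (A2) fails with probability at most $n\cdot n^{-4/3}$.
Now Proposition~\ref{prop:frame} applies.
\end{proof}

\section{Conclusion}
For uniformly random preferences, rational swaps need a network of average degree $\Omega(\ln^2n)$ to reach any Pareto-efficient assignment, and a random network with degree of this order lets them reach the core.
The obstacle on sparser networks is that they admit too few rational sequences of swaps.

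Our two constants are far apart, and we do not know whether $G(n,p)$ has a sharp threshold of the form $c(\ln^2n)/n$.
It is also open whether a suitable sequence can be found in polynomial time at degree $O(\ln^2n)$, since our use of the spread theorem is not constructive.
The same step relies on the randomness of the network, so one may ask whether every good expander of this degree suffices.
Finally, below the threshold, Proposition~\ref{prop:loss} bounds the loss from below by $e^{-O(\sqrt d)}$.
It would be interesting to know whether random networks attain a loss of $e^{-\Omega(\sqrt d)}$ throughout this range.

\end{document}
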